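\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Beta}{\mathrm{Beta}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\title{Testing Principal Component Loadings without an Eigengap:\\ Exact Results and Time Series of Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal components are interpreted by deciding which of their loadings are zero. The usual tests require well separated eigenvalues, and for time series they can reject a true hypothesis with probability tending to one even when the eigenvector is consistently estimated. We construct tests that need no eigengap. For Gaussian time series we test a loading of the $k$th component, in the time or the frequency domain, with a nonasymptotic bound on the size that involves neither the eigenvalues nor the dimension. For non-Gaussian linear processes of fixed dimension we obtain uniformly valid tests, one of which keeps the local power of the Wald test. These results rest on two finite-sample bounds for the Wishart distribution. In particular, with $m>p$ independent Gaussian observations in dimension $p$, the likelihood ratio test that some component has $r$ prescribed zero loadings has exact size $\alpha$ when referred to the $F_{r,m-p+1}$ distribution.
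\end{abstract}

\section{Introduction}

A principal component analysis (PCA) usually ends with statements such as ``the fourth component involves only the energy stocks''. Such a statement says that certain loadings vanish. For independent data it is tested with the limit theory of Anderson (1963) and Tyler (1981). Zhang and Tong (2022) showed that this theory gives wrong standard errors for time series. They derived the correct ones, and showed that the correction changes the interpretation of principal portfolios.

These procedures divide by differences of eigenvalues, which are unknown and often small. Paindaveine et al.\ (2020) proved that Anderson's test of an eigenvector can then be far too liberal. For a completely specified eigenvector they gave a robust test, and an exact test goes back to Mallows (1961); see also Shimizu and Wang (2026). A single loading is harder, because the rest of the eigenvector is a weakly identified nuisance parameter. Projecting Mallows's confidence region is valid, but spends $p-1$ degrees of freedom on one restriction. Koltchinskii et al.\ (2020), Li et al.\ (2025) and Agterberg (2023) treat linear functions of eigenvectors in high dimension. They assume independent observations or independent noise, and a gap that exceeds the noise level.

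This paper removes the gap condition. For a Gaussian time series, we bound the size of a test of one loading by $\alpha$ plus an explicit remainder that is free of the eigenvalues and of the dimension. The dimension may exceed the length of the series by any amount. The result covers ordinary PCA and the frequency-domain PCA of Brillinger (1981). For non-Gaussian linear processes of fixed dimension, we obtain tests that are uniformly valid over all configurations of the eigenvalues.

The basis is an exact theorem for the Wishart distribution. Its first part finds the finite-sample size of the likelihood ratio test that some eigenvector lies in a given subspace. The answer is the $F$ distribution of multiple regression. Its second part tests one loading of a specified component, in any dimension. When the sample gap is not too small, this is the classical test at the 5\% level with $1.96$ replaced by $2.45$. Projection would need $4.11$ for $p=10$, and more for larger $p$.

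The closest result that we know is the bound of Guggenberger et al.\ (2012) for the subvector Anderson--Rubin statistic, which concerns the rank of a mean matrix. General bounds for curved hypotheses (Andrews and Mikusheva, 2016) need a bound on the curvature, and there is none here. Our proof deforms the covariance matrix through indefinite matrices and pairs each sample with a reflected one. Pairing by fixed reflections is classical (Eaton and Perlman, 1977); our reflections depend on the data. Sheena and Takemura (2007) use widely dispersed eigenvalues as an extreme case, as we do for sharpness.

Section 2 proves the exact theorem. Section 3 treats Gaussian processes and Section 4 general linear processes. Section 5 shows by example that correct standard errors alone are not enough, and Section 6 concludes. Three routine calculations are in the Appendix.

\section{An exact theorem for the loadings}

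Let $\F$ be $\mathbb R$ or $\mathbb C$, with $\beta=1$ or $2$ respectively. A star denotes the conjugate transpose, $|\cdot|$ the Euclidean or Frobenius norm, and $\|\cdot\|$ the operator norm. Let $G$ be a standard Gaussian $m\times p$ matrix over $\F$, with density $\varphi(G)\propto\exp(-\beta|G|^2/2)$, where $p\ge2$. We observe $X=G\Gamma^{1/2}$, with $\Gamma$ positive definite, and put $C=X^*X/m$. An unknown mean costs one observation, as usual.

The eigenvalues and unit eigenvectors of $\Gamma$ are $\lambda_1\ge\dots\ge\lambda_p$ and $\phi_j$. Those of $C$ are $l_j$ and $a_j$. Fix a subspace $E$ of codimension $r$, $1\le r<p$, a unit vector $e$ and an index $k$. We consider
\begin{align*}
H_E&:\ \text{some eigenvector of $\Gamma$ lies in $E$},\\
H_k&:\ \text{some eigenvector of $\Gamma$ for $\lambda_k$ is orthogonal to $e$}.
\end{align*}
For a coordinate vector $e$, $H_k$ says that one loading of the $k$th component is zero.

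For $m>p$, the likelihood ratio statistic for $H_E$ is an increasing function of
\[
R_E^2=\min_{v\in E,\,|v|=1}\Big\{1-\frac1{(v^*Cv)(v^*C^{-1}v)}\Big\}.
\]
The expression in braces is the squared multiple correlation between the direction $v$ and its orthogonal complement.

For $H_k$, let $\mu_1(\tau)\ge\dots\ge\mu_p(\tau)$ be the eigenvalues of $C^{1/2}(I+\tau ee^*)C^{1/2}$. Call $(j,\tau)$ \emph{admissible} if $1\le j<p$, $\mu_{j+1}(\tau)>0$, and either $j=k$, $\tau\ge0$, or $j=k-1$, $\tau\le0$. By interlacing, $\mu_j(\tau)\ge l_k\ge\mu_{j+1}(\tau)$ for such pairs. Define
\[
R_k=\inf_{(j,\tau)\ \mathrm{admissible}}\frac{\mu_j(\tau)-\mu_{j+1}(\tau)}{\mu_j(\tau)+\mu_{j+1}(\tau)} .
\]
The idea is that a component with zero loading is unaffected when that variable is reweighted, so another eigenvalue can be moved on top of it.

We need two lemmas. In the first, $A$ is a Hermitian $p\times p$ matrix, possibly indefinite, and $F\subset\F^p$ is a subspace. The Lie group
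\[
\mathcal H=\{Q\text{ invertible}:\ QAQ^*=A,\ Q^*F=F\}
\]
acts by $G\mapsto GQ$. Write $W=G^*G$.

\begin{lemma}\label{lem:ref}
Let $U$ be an invariant semialgebraic set of $m\times p$ matrices. Let $w:U\to F$ be semialgebraic, with $w^*Aw=1$ and $w(GQ)=Q^*w(G)$ for $Q\in\mathcal H$. Put $u=Aw$ and
\[
\Delta=\re(w^*Wu)-|w|^2\,u^*Wu .
\]
Then $\E(h\Delta)\le0$ for every invariant $h\ge0$ that vanishes off $U$ and makes $h\Delta$ integrable.
\end{lemma}

\begin{proof}
Let $J=J(G)=I-2uw^*$. Direct multiplication gives $J^2=I$, $J\in\mathcal H$ and $J(GQ)=Q^{-1}J(G)Q$. Hence $T(G)=GJ(G)$ is an involution of $U$. Also $|T(G)|^2=|G|^2-4\Delta(G)$, so $\Delta\circ T=-\Delta$.

We claim that $T$ preserves Lebesgue measure. A semialgebraic map is $C^1$ off a null set. The largest open subset of $U$ on which $w$ is $C^1$ is invariant, and we work there. Let $\mathfrak h$ be the Lie algebra of $\mathcal H$, let $V=G\mathfrak h$, and consider the real-linear map
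\[
L(H)=DT[H]\,J=H+G\,DJ[H]\,J .
\]
Since $DJ[H]J\in\mathfrak h$, $L$ is the identity modulo $V$. For $\xi\in\mathfrak h$ we have $T(G\exp t\xi)=GJ\exp t\xi$, so $L(G\xi)=GJ\xi J$. Thus $L$ restricts to an involution of $V$, and $|\det L|=1$. Right multiplication by $J$ is also an involution, so $|\det DT|=1$. This proves the claim. Changing variables by $T$,
\[
\E(h\Delta)=\tfrac12\int h\,\Delta\,(1-e^{2\beta\Delta})\,\varphi(G)\,dG\le0 .\qedhere
\]
\end{proof}

For $\nu\ge2$, write $B_\nu$ for a variable with the $\Beta\{(\beta+1)/2,\beta(\nu-1)/2\}$ law. By the Wishart eigenvalue density, this is the law of $\{(x-y)/(x+y)\}^2$, where $x,y$ are the eigenvalues of a $2\times2$ Wishart matrix with $\nu$ degrees of freedom and identity covariance.

\begin{lemma}\label{lem:tie}
Let $A$ have eigenvalues $\alpha_1\ge\dots\ge\alpha_p$, of which $q$ are negative. Suppose that $\alpha_j=\alpha_{j+1}>0$ has multiplicity exactly two, and that $\nu=m-(j-1)-q\ge2$. Let $\theta_1\ge\dots\ge\theta_m$ be the eigenvalues of $GAG^*$. Then, for all $x$,
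\[
\Prob\Big\{\theta_{j+1}>0,\ \Big(\frac{\theta_j-\theta_{j+1}}{\theta_j+\theta_{j+1}}\Big)^2<x\Big\}\ge\Prob(B_\nu<x).
\]
\end{lemma}

\begin{proof}
Take $A$ diagonal. For $0\le s<\alpha_j$, let $A_s$ have entries $\max(\alpha_i-s,0)$ where $\alpha_i\ge0$, and $\alpha_i-s$ where $\alpha_i<0$. The $\theta_i$ now refer to $GA_sG^*$. Let
\[
\Psi_s=\chi(\theta_{j+1})\,\psi\{\log(\theta_j/\theta_{j+1})\}.
\]
Here $\chi$ and $\psi$ take values in $[0,1]$ and have bounded continuous derivatives, $\chi$ is nondecreasing and vanishes on $(-\infty,c]$ for some $c>0$, and $\psi$ is nonincreasing. We show that $\E\Psi_s$ is nonincreasing.

Between consecutive values of $s$ at which an entry reaches zero, delete the columns of $G$ belonging to zero entries. Then $dA_s/ds=-I$. The nonzero $\theta_i$ are almost surely simple. On $\{\theta_{j+1}>0\}$, for $i=j,j+1$, let $x_i$ be the unit eigenvector with positive first coordinate, and put $y_i=G^*x_i/\sqrt{\theta_i}$. Then $y_j,y_{j+1}$ are orthonormal for the form $A_s$, and
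\[
GA_sy_i=\sqrt{\theta_i}\,x_i,\qquad d\theta_i/ds=-\theta_i|y_i|^2 .
\]
Apply Lemma \ref{lem:ref} to $A_s$, with $F$ the whole space and $w=(y_j+y_{j+1})/\sqrt2$. We have $u^*Wu=(\theta_j+\theta_{j+1})/2$ and $Wu=(\theta_jy_j+\theta_{j+1}y_{j+1})/\sqrt2$. Therefore
\[
\Delta=\tfrac14(\theta_j-\theta_{j+1})(|y_j|^2-|y_{j+1}|^2),
\qquad
\frac{d\Psi_s}{ds}=\chi'\psi\,\frac{d\theta_{j+1}}{ds}+\frac{4\chi|\psi'|}{\theta_j-\theta_{j+1}}\,\Delta .
\]
The first term is nonpositive. The second has nonpositive mean by Lemma \ref{lem:ref}. Both are bounded by a constant times $|G|^2$, so $\E\Psi_s\le\E\Psi_0$. Letting $\chi$ increase to the indicator of $(0,\infty)$, the same holds for that indicator.

Now let $\epsilon=\alpha_j-s\downarrow0$. Let $G_1$ collect the $j-1+q$ columns with $\alpha_i>\alpha_j$ or $\alpha_i<0$, let $A_1$ be the corresponding block of $A$, and let $G_2$ collect columns $j$ and $j+1$. For small $\epsilon$,
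\[
GA_sG^*=G_1(A_1-\alpha_jI)G_1^*+\epsilon(G_1G_1^*+G_2G_2^*).
\]
The first matrix has $j-1$ positive, $q$ negative and $\nu$ zero eigenvalues. Let $\Pi$ project onto its kernel. By first-order perturbation theory, $\theta_j/\epsilon$ and $\theta_{j+1}/\epsilon$ converge to the eigenvalues of $G_2^*\Pi G_2$. This is a $2\times2$ Wishart matrix with $\nu$ degrees of freedom. Bounded convergence, followed by approximation of an indicator by $\psi$, completes the proof.
\end{proof}

\begin{theorem}\label{thm:exact}
The following hold for every $x\in(0,1)$, with no condition on the eigenvalues of $\Gamma$.
\begin{enumerate}
\item[(1)] If $m>p$, then
\[
\sup_{\Gamma\in H_E}\Prob(R_E^2>x)=\Prob\big[\Beta\{\beta r/2,\ \beta(m-p+1)/2\}>x\big].
\]
\item[(2)] If $k<m$ and $p$ is arbitrary, then
\[
\sup_{\Gamma\in H_k}\Prob(R_k^2>x)\le\Prob(B_{m-k+1}>x).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
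The law of $X$ is continuous in $\Gamma$ in total variation. It therefore suffices to prove each upper bound on a dense subset of the hypothesis.

\emph{Upper bound in (1).} We may assume that the eigenvalues are distinct and that exactly one eigendirection lies in $E$. Let it be spanned by the unit vector $v$, with eigenvalue $\lambda$. The space $F=\Gamma^{-1/2}E$ also contains this eigendirection and no other. For $0\le s<\lambda$ put $A_s=\Gamma-sI$, which is injective on $F$, and define
\[
\Lambda_s=\max_{0\ne w\in F}\frac{w^*A_sw}{\{(w^*A_sWA_sw)(w^*W^{-1}w)\}^{1/2}} .
\]
Taking $w=v$ shows that $\Lambda_s>0$. Substituting $\Gamma^{1/2}w$ in the definition of $R_E$ shows that $\Lambda_0^2=1-R_E^2$.

Fix $s$, and let $\mathcal H$ be the group of $(A_s,F)$. The objective is unchanged by $(G,w)\mapsto(GQ,Q^*w)$, and so is the vector $GA_sw$. The maximizers with $w^*A_sw=1$ form a compact set. Select the one for which $GA_sw$ is lexicographically largest in real coordinates. On the matrices $G$ of full column rank this selection is unique and satisfies the conditions of Lemma \ref{lem:ref}. Both $\Lambda_s$ and $u^*Wu=|GA_sw|^2$ are invariant.

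The objective is smooth in $s$ and in the direction of $w$, so $\Lambda_s$ is locally Lipschitz. Wherever $\Lambda_s$ is differentiable, its derivative is obtained by holding the selected $w$ fixed:
\begin{equation}\label{eq:der}
\frac{d}{ds}\log\Lambda_s=-|w|^2+\frac{\re(w^*Wu)}{u^*Wu}=\frac{\Delta}{u^*Wu}.
\end{equation}
Let $\psi$ be smooth, nondecreasing and zero on $[0,c]$, where $c>0$, and let $t<\lambda$. For $s\le t$ we have $|u|\ge c_t|w|$ with $c_t>0$. If $\Lambda_s\ge c$, then $(u^*Wu)(w^*W^{-1}w)\le c^{-2}$. These two inequalities bound both terms in (\ref{eq:der}) by a constant times the condition number of $G$, which is integrable because $m>p$. Fubini's theorem and Lemma \ref{lem:ref} give
\begin{equation}\label{eq:mono}
\E\psi(\Lambda_t)-\E\psi(\Lambda_0)=\int_0^t\E\Big\{\frac{\psi'(\Lambda_s)\Lambda_s}{u^*Wu}\,\Delta\Big\}ds\le0 .
\end{equation}

Let $\epsilon=\lambda-t\downarrow0$ and try $w=v+\epsilon y$, with $y\in F\cap v^\perp$. With $A_\lambda=\Gamma-\lambda I$,
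\[
A_tw=\epsilon(v+A_\lambda y)+O(\epsilon^2),\qquad w^*A_tw=\epsilon+O(\epsilon^2).
\]
The space $L=A_\lambda(F\cap v^\perp)$ lies in $v^\perp$ and has dimension $p-1-r$. Hence
\begin{equation}\label{eq:rss}
\liminf_{t\uparrow\lambda}\Lambda_t^2\ \ge\ \frac{(v^*W^{-1}v)^{-1}}{\min_{z\in L}|G(v+z)|^2}.
\end{equation}
The numerator is the residual sum of squares of $Gv$ on the $p-1$ regressors $Gv^\perp$. The denominator is the residual sum of squares on the $p-1-r$ regressors $GL$. Since $Gv$ is independent of the regressors, the ratio has the $\Beta\{\beta(m-p+1)/2,\beta r/2\}$ law. By (\ref{eq:mono}) and Fatou's lemma, $\Lambda_0^2=1-R_E^2$ is stochastically at least as large as this ratio.

\emph{Equality in (1).} Choose an orthonormal basis $\phi_1,\dots,\phi_p$ of which only $\phi_p$ lies in $E$, and take $\lambda_j=t^{p-j}$ with $t\to\infty$. Pass to a sequence along which the spaces $\Gamma^{1/2}(E\cap\phi_p^\perp)$ converge, to $L$ say. Fix $G$. Let the unit vector $v_t\in E$ attain $R_E$, and put $u_t=\Gamma^{1/2}v_t$ and $w_t=\Gamma^{-1/2}v_t$. Then
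\[
(1-R_E^2)^{-1}=(u_t^*Wu_t)(w_t^*W^{-1}w_t).
\]
Comparison with $\phi_p$ shows that this is bounded, so $|u_t||w_t|$ is bounded. For $i\ne j$ we have $|u_t|^2|w_t|^2\ge t\,|\phi_i^*v_t|^2|\phi_j^*v_t|^2$. Thus $v_t$ approaches one eigendirection, necessarily that of $\phi_p$. After adjusting phases, $w_t\to\phi_p$, and $u_t$ is bounded with limit points in $\phi_p+L$. So $\limsup(1-R_E^2)$ is at most the ratio in (\ref{eq:rss}) with $v=\phi_p$, which proves equality.

\emph{Part (2).} We may assume that the eigenvalues are distinct, that $e^*\phi_k=0$, and that
\[
c_0=\sum_{i\ne k}\frac{\lambda_i|e^*\phi_i|^2}{\lambda_i-\lambda_k}\ne0 .
\]
Put $\tau_0=-1/c_0$ and
\begin{equation}\label{eq:A}
A=\Gamma^{1/2}(I+\tau_0ee^*)\Gamma^{1/2}.
\end{equation}
Then $A\phi_k=\lambda_k\phi_k$. Since $1+\tau_0c_0=0$, the determinant formula for a rank-one perturbation shows that $\lambda_k$ is also an eigenvalue of $A$ on $\phi_k^\perp$. Interlacing locates this repeated eigenvalue.

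If $\tau_0>0$, then $\alpha_{k-1}\ge\lambda_{k-1}$ and $\alpha_{k+2}\le\lambda_{k+1}$. So Lemma \ref{lem:tie} applies with $j=k$ and $q=0$. If $\tau_0<0$, then $\alpha_{k-2}\ge\lambda_{k-1}$ and $\alpha_{k+1}\le\lambda_{k+1}$. So it applies with $j=k-1$ and $q\le1$. In both cases $\nu\ge m-k+1$.

The positive eigenvalues of $GAG^*=X(I+\tau_0ee^*)X^*$ are the positive $m\mu_i(\tau_0)$. On the event in Lemma \ref{lem:tie}, therefore, $(j,\tau_0)$ is admissible and $R_k^2<x$. Since $B_\nu$ decreases stochastically with $\nu$, the result follows.
\end{proof}

For real data, Theorem \ref{thm:exact} gives the following rules.
\begin{itemize}
\item For $H_E$, refer $(m-p+1)R_E^2/\{r(1-R_E^2)\}$ to $F_{r,m-p+1}$.
\item For $H_k$, the quantity $(1-R_k^2)^{(m-k)/2}$ is a valid $p$-value.
\end{itemize}
Inverting the second test over contrasts $e$ of two coordinates gives a finite-sample confidence set for a ratio of loadings.

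The second $p$-value cannot be reduced in general by a factor larger than two. Take $p=2$, $k=1$, $\Gamma=I$ and $e=(1,0)^T$. On the event $C_{11}\ge C_{22}$ the infimum defining $R_1$ is attained at $\tau=0$. This event has probability $1/2$ and is independent of the eigenvalues, so the true tail is at least half of the bound.

Validity costs little power. Suppose that the eigenvalues are distinct and only one eigenvector lies in $E$. Then $H_E$ is locally a smooth manifold, and the first test is asymptotically equivalent to the Wald test. For the second test there is a deterministic comparison in any dimension. Let
\[
z=\frac{|e^*a_k|}{\hat\sigma},\qquad
\hat\sigma^2=\sum_{j\ne k}\frac{l_kl_j|e^*a_j|^2}{(l_k-l_j)^2},\qquad
\delta=\min\Big(1,\min_{j\ne k}\Big|\frac{l_j}{l_k}-1\Big|\Big).
\]
Thus $\sqrt m\,z$ is Anderson's $t$-ratio and $\delta$ is the relative sample gap.

\begin{proposition}\label{prop:t}
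Suppose that $l_k$, $\delta$ and $\hat\sigma$ are positive. Then $R_k\ge\zeta(1-3\zeta/\delta)$ for every $0<\zeta\le z$. If $0<z<\delta$, then $R_k\le z$.
\end{proposition}

The proof is in the Appendix. For real data with $k=o(m)$ and $\sqrt m\,\delta\to\infty$, the 5\% test therefore rejects as soon as Anderson's ratio exceeds $2.45+o(1)$, whatever $p$ is.

\section{Gaussian processes of any dimension}

To pass to time series, we must allow the rows of $X$ to be slightly dependent and not quite identically distributed. A total variation bound on the whole of $X$ would deteriorate with $p$. The next bound does not.

\begin{theorem}\label{thm:robust}
Let $X$ be a centred Gaussian $m\times p$ matrix, and put $\tilde G=X\Gamma^{-1/2}$. Suppose that every real-linear functional of $\tilde G$ has variance between $1-\varepsilon$ and $1+\varepsilon$ times its variance under the standard Gaussian law. If $H_k$ holds and $k\le m/4$, the level-$\alpha$ test of Theorem \ref{thm:exact}(2) rejects with probability at most
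\[
\alpha+K\{\varepsilon\sqrt{mk}+\exp(-cm)\},
\]
where $K,c>0$ are absolute constants.
\end{theorem}

\begin{proof}
The constants may change from line to line. We may assume that $\varepsilon$ is small and $m$ is large. Holding the law of $\tilde G$ fixed, we may also take $\Gamma$ generic as before. Let $A$ and $j$ be as in (\ref{eq:A}). Rotate and rescale so that $A$ is diagonal with $\alpha_j=\alpha_{j+1}=1$.

Let $\tilde G_1$ consist of the first $j+1$ columns of $\tilde G$ and the column with a negative entry in $A$, if there is one. Let $\tilde G_2$ consist of the others. Their block $A_2$ of $A$ satisfies $0\le A_2\le I$. Put $t=\tr A_2$.

In standardized real coordinates, let $\Sigma_{ab}$ be the covariance blocks of $(\tilde G_1,\tilde G_2)$. The first block has dimension $d\le2m(k+2)$. Compare the law of $\tilde G$ with the law obtained on replacing $\tilde G_1$ by an independent standard matrix $G_1$. Their Kullback--Leibler divergence is
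\[
\tfrac12\{\tr\Sigma_{11}-d-\log\det(\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21})\}\le K\varepsilon^2d,
\]
because $\|\Sigma_{11}-I\|\le\varepsilon$ and $\|\Sigma_{12}\|\le\varepsilon$. By Pinsker's inequality we can make this replacement at a cost of $K\varepsilon\sqrt{mk}$.

Next write $\tilde G_2=G_2+\Xi$, where $G_2$ is standard and $\Xi=(\Sigma_{22}^{1/2}-I)G_2$ in real coordinates. The covariance of $\Xi$ is at most that of $\varepsilon G_2$. Put $G=(G_1,G_2)$ and $Y=G_2A_2^{1/2}$. Let $G_+$ be the first $j+1$ columns of $G$, projected orthogonally to the negative column. With probability at least $1-K\exp(-cm)$,
\[
\|YY^*-tI\|\le K(\sqrt{mt}+m),\qquad
\|\Xi A_2^{1/2}\|\le K\varepsilon\sqrt{m+t},\qquad
G_+^*G_+\ge cmI .
\]
The first bound is the Hanson--Wright inequality on a net of the unit sphere of $\F^m$, and the third is the usual bound on the smallest singular value (Vershynin, 2018). The second follows from the first by Anderson's inequality for symmetric convex sets.

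On this event, $\tilde GA\tilde G^*$ and $GAG^*$ differ in norm by at most $K\varepsilon(m+t)$. Restrict the form $GAG^*$ to the orthogonal complement of the negative column. The min--max principle gives
\[
\theta_{j+1}\ge\max\{cm,\ t-K(\sqrt{mt}+m)\}\ge c'(m+t).
\]
By Weyl's inequality, the relative gaps between eigenvalues $j$ and $j+1$ of the two matrices differ by at most $K\varepsilon$. Now apply Lemma \ref{lem:tie} to $G$. The density of $B_{m-k+1}^{1/2}$ is at most $K\sqrt m$, so moving the critical value by $K\varepsilon$ costs at most $K\varepsilon\sqrt m$.
\end{proof}

Let $X(1),\dots,X(n)$ now be observations of a real, centred, stationary Gaussian process. Denote its autocovariances by $\Gamma(s)$, with $\Gamma=\Gamma(0)$, and its spectral density by $f$. Put $\rho(s)=\|\Gamma^{-1/2}\Gamma(s)\Gamma^{-1/2}\|$.

\begin{corollary}[Time domain]\label{cor:time}
Apply the real test of $H_k$ to $X(b),X(2b),\dots,X(mb)$, where $m=\lfloor n/b\rfloor\ge4k$. For every $p$ and every $\Gamma$ in $H_k$, its rejection probability is at most
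\[
\alpha+K\Big\{\sqrt{mk}\sum_{i\ge1}\rho(ib)+\exp(-cm)\Big\}.
\]
\end{corollary}

\begin{proof}
The standardized covariance is block Toeplitz. It differs from the identity by at most $2\sum_{i\ge1}\rho(ib)$ in norm.
\end{proof}

For a moving average of order $q$, the choice $b=q+1$ gives level $\alpha$ exactly. If $\rho(s)$ decays geometrically, a spacing $b$ of order $\log n$ suffices. In the frequency domain no thinning is needed.

\begin{corollary}[Frequency domain]\label{cor:freq}
Fix $\omega\in(0,\pi)$, with $f(\omega)$ positive definite. Suppose that
\[
\|f(\omega)^{-1/2}f(\theta)f(\omega)^{-1/2}-I\|\le L|\theta-\omega|\qquad(-\pi\le\theta\le\pi).
\]
Let $C$ be the average of the periodogram matrices at the $m\ge4k$ Fourier frequencies nearest to $\omega$. If $f(\omega)$ satisfies $H_k$, the complex test based on $C$ rejects with probability at most
\[
\alpha+K_{\omega,L}\{k^{1/2}m^{3/2}n^{-1}\log n+\exp(-cm)\},
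\]
for every $p$.
\end{corollary}

\begin{proof}
The Appendix shows that the discrete Fourier transforms satisfy the condition of Theorem \ref{thm:robust}, with $f(\omega)$ in place of $\Gamma$ and $\varepsilon\le K_{\omega,L}\,m\log n/n$.
\end{proof}

Neither corollary assumes sparsity, a factor structure, a bound on the effective rank, or simultaneously diagonalizable autocovariances.

\section{Linear processes with estimated asymptotic covariance}

We now fix $p$, drop Gaussianity and use every observation. Let $C_n$ be the sample covariance matrix. Give the real symmetric matrices the inner product $\tr(AB)/2$. Let $\Omega$ be the asymptotic covariance operator of
\[
Z_n=\sqrt n\,\Gamma^{-1/2}(C_n-\Gamma)\Gamma^{-1/2}.
\]
This is the standardized form of the covariance in Zhang and Tong (2022), including its fourth-cumulant term. For independent Gaussian data $\Omega=I$. Let $\hat\Omega$ be a symmetric estimator of $\Omega$, and let $\mathcal P$ be a class of stationary processes.

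\begin{assumption}\label{ass}
Every sequence in $\mathcal P$, indexed by the sample size, has a subsequence along which $\Gamma$ converges to a positive definite matrix, $Z_n\Longrightarrow\mathcal N(0,\Omega)$ for some $\Omega$, and $\hat\Omega\to\Omega$ in probability.
\end{assumption}

The Appendix verifies this for linear processes with uniformly summable coefficients and uniformly bounded eighth moments.

We add just enough noise to make the sampling error look like that of a Wishart matrix. Put $\hat\kappa=\max\{1,\lambda_{\max}(\hat\Omega)\}$. Given the data, draw a symmetric matrix $\xi\sim\mathcal N(0,\hat\kappa I-\hat\Omega)$, and set
\[
\tilde C=C_n+n^{-1/2}C_n^{1/2}\xi C_n^{1/2}.
\]
We do not reject if $\tilde C$ fails to be positive definite. For positive definite matrices, let $d(C,C')$ be the logarithm of the ratio of the extreme eigenvalues of $C^{-1}C'$. This is Hilbert's projective metric.

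\begin{lemma}\label{lem:lip}
Both $2\operatorname{artanh}R_E$ and $2\operatorname{artanh}R_k$ are $1$-Lipschitz functions of $C$ for $d$.
\end{lemma}

\begin{proof}
We use the inequalities of Ostrowski and Wielandt (Horn and Johnson, 2013). We have $2\operatorname{artanh}R_k=\inf\log\{\mu_j(\tau)/\mu_{j+1}(\tau)\}$. If $aC\le C'\le bC$, Ostrowski's theorem shows that passing from $C$ to $C'$ multiplies each $\mu_i(\tau)$ by a number in $[a,b]$. This proves the claim for $R_k$.

For $R_E$, let $R(v)$ be the multiple correlation in direction $v$. By Wielandt's inequality, $d(C,\Gamma')\ge2\operatorname{artanh}R(v)$ whenever $v$ is an eigenvector of $\Gamma'$. Equality holds when $\Gamma'$ is the block-diagonal part of $C$ relative to $v$ and $v^\perp$. So $2\operatorname{artanh}R_E$ is the distance from $C$ to $H_E$.
\end{proof}

\begin{theorem}\label{thm:linear}
Under Assumption \ref{ass},
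\begin{align*}
\limsup_{n\to\infty}\ \sup_{\mathcal P\cap H_E}\Prob\{nR_E^2(\tilde C)/\hat\kappa>\chi^2_{r,1-\alpha}\}&\le\alpha,\\
\limsup_{n\to\infty}\ \sup_{\mathcal P\cap H_k}\Prob\{nR_k^2(\tilde C)/\hat\kappa>\chi^2_{2,1-\alpha}\}&\le\alpha .
\end{align*}
\end{theorem}

\begin{proof}
Take any sequence of null processes, with covariances $\Gamma_n$, and pass to a subsequence as in Assumption \ref{ass}. Then $\hat\kappa$ converges in probability to a constant $\kappa$, and
\[
\sqrt n\,\Gamma_n^{-1/2}(\tilde C-\Gamma_n)\Gamma_n^{-1/2}\Longrightarrow\mathcal N(0,\kappa I).
\]
Let $C'$ be the sample covariance of $m=\lfloor n/\kappa\rfloor$ independent $\mathcal N(0,\Gamma_n)$ vectors. It has the same limit under the same standardization. By Skorokhod's theorem the two can be coupled so that $d(\tilde C,C')=o_P(n^{-1/2})$. By Lemma \ref{lem:lip}, their statistics differ by $o_P(n^{-1/2})$. Apply Theorem \ref{thm:exact} to $C'$. The two beta variables there, multiplied by $m$, converge in law to $\chi^2_r$ and $\chi^2_2$.
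\end{proof}

The added noise costs power when the variance inflation differs between directions. This loss can be avoided wherever the Wald test of Zhang and Tong (2022) is reliable, by a switch of the kind used under weak identification (Andrews and Cheng, 2012).

\begin{corollary}\label{cor:switch}
Suppose that the limits $\Omega$ in Assumption \ref{ass} are nonsingular. Let $\delta$ be the relative gap of $l_k$ in $C_n$. With probability $\min(1,n^{1/5}\delta)$, use the Wald test of $e^T\phi_k=0$ based on $\hat\Omega$. Otherwise use the test of $H_k$ in Theorem \ref{thm:linear}. The resulting test has uniform asymptotic level $\alpha$. Whenever the population gap at $\lambda_k$ stays away from zero, it equals the Wald test with probability tending to one.
\end{corollary}

\begin{proof}
Let $\delta_n$ be the population relative gap, so that $\delta=\delta_n+O_P(n^{-1/2})$. This gives the last assertion. Along a subsequence of null processes, the switching probability converges in probability to a constant $\pi_0$. It remains to check the level of the Wald test when $\pi_0>0$, that is, when $\delta_n\ge cn^{-1/5}$.

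In that case the linear expansion of $e^Ta_k$ has remainder $O_P(n^{-1}\delta_n^{-2})=o_P(n^{-1/2})$. The gradient has norm $|(\lambda_kI-\Gamma_n)^+e|\ge1/\lambda_1$, and it is estimated with error $O_P(n^{-1/2}\delta_n^{-2})=o_P(1)$. So the Wald ratio is asymptotically standard normal. Both tests have asymptotic level $\alpha$, and the weights given to them are asymptotically constant.
\end{proof}

Table 1 collects the results.

\begin{table}[h]
\centering\small
\caption{Scope of the tests. None requires an eigengap.}
\begin{tabular}{lllll}
\toprule
Result & Data & Dimension & Hypothesis & Size\\
\midrule
Theorem 1(1) & independent Gaussian & $p<m$ & $H_E$ & exactly $\alpha$\\
Theorem 1(2) & independent Gaussian & any & $H_k$ & at most $\alpha$\\
Corollaries 1, 2 & Gaussian process & any & $H_k$ & $\le\alpha+$ remainder\\
Theorem 3 & linear process & fixed & $H_E$, $H_k$ & $\le\alpha+o(1)$\\
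\bottomrule
\end{tabular}
\end{table}

\section{A cautionary example}

One might hope to avoid thinning and added noise by using the correct standard error, or an effective sample size. Neither is enough.

Fix $0<\vartheta<1/2$. Let $P$ be the permutation matrix that exchanges coordinates 1 and 2. Consider the centred Gaussian process with
\[
\Gamma=I+\eta\,e_1e_1^T,\qquad\Gamma(\pm1)=\vartheta P,\qquad\Gamma(s)=0\quad(|s|\ge2).
\]
Its spectral density is positive definite, so it is a moving average of order one. The loading of variable 2 on the first component is zero. The asymptotic variance formula of Zhang and Tong (2022) gives this loading the standard error
\[
s_n=(1+\eta+2\vartheta^2)^{1/2}/(\sqrt n\,\eta).
\]
Take $e=e_2$ and $C_n=n^{-1}\sum_tX(t)X(t)^T$.

\begin{proposition}\label{prop:fail}
Suppose that $p\to\infty$, $\eta\to0$ and $\sqrt{p/n}\ll\eta\ll p/\sqrt n$; for instance, $p\sim n^{1/2}$ and $\eta=n^{-1/8}$. Then $a_1$ is consistent for $e_1$ up to sign, but both $|e^Ta_1|/s_n$ and $\sqrt n\,R_1(C_n)$ tend to infinity in probability.
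\end{proposition}

\begin{proof}
Let $U=C_n-\Gamma$. The observations at even times are independent, and so are those at odd times. Hence $\|U\|=O_P(\sqrt{p/n})=o_P(\eta)$. It follows that $a_1\to e_1$ after a choice of sign, that $l_1=1+\eta+o_P(\eta)$, and that $l_j=1+o_P(\eta)$ uniformly in $j\ge2$.

Let $U'$ be $U$ without its first row and column, and let $y=(U_{j1})_{j\ge2}$. The last $p-1$ coordinates of $a_1$ are $(e_1^Ta_1)\{(l_1-1)I-U'\}^{-1}y$. Expanding the inverse,
\[
\frac{e^Ta_1}{e_1^Ta_1}=\frac{U_{21}}{l_1-1}+\frac{\sum_{j\ge2}U_{2j}U_{j1}}{(l_1-1)^2}+O_P\Big(\frac{\|U\|^3}{\eta^3}\Big).
\]
Given the first two series, the products $U_{2j}U_{j1}$, $j\ge3$, are independent and identically distributed. Their conditional mean is
\[
n^{-2}\sum_{t,s}X_2(t)X_1(s)\Gamma_{33}(t-s)=\{2\vartheta^2+o_P(1)\}/n,
\]
and their conditional variance is $O_P(n^{-2})$. Also $U_{21}$ and $U_{22}$ are $O_P(n^{-1/2})$. The middle term therefore dominates, and
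\[
e^Ta_1=\{2\vartheta^2+o_P(1)\}\,p/(n\eta^2).
\]
This is of larger order than $s_n$, because $p/(\sqrt n\,\eta)\to\infty$. In Proposition \ref{prop:t} we have $\delta/\eta\to1$ and $\hat\sigma\eta\to1$, so $z/\delta\to0$ and $\sqrt n\,z\to\infty$. Hence $\sqrt n\,R_1\to\infty$.
\end{proof}

Thus arbitrarily weak serial dependence biases a zero loading by more than any fixed multiple of its standard error. No bounded correction to the sample size repairs this. For the same process, the test of Corollary \ref{cor:time} with $b=2$ has level $\alpha$ for all $n\ge4$, $p$ and $\eta$.

\section{Conclusion}

Zero loadings can be tested without knowing that the eigenvalues are separated. For independent Gaussian data the tests hold their level in finite samples, and one of them has exactly the size of an $F$ test. For Gaussian time series the guarantee for a single loading does not depend on the dimension. For linear processes of fixed dimension, uniform validity is compatible with the local power of the Wald test.

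There are limitations. The test of $H_E$ does not say which component lies in $E$, so it has little power when a different component is close to $E$. The test of $H_k$ identifies the component, but pays one extra degree of freedom. In the time domain, the dimension-free result needs Gaussianity, and under geometric dependence it gives up a factor $\log n$ in sample size. The tests of Section 4 are randomized. We have not studied their small-sample power numerically. A time-domain test that is fully efficient and valid in every dimension remains to be found.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:t}}

Rescale so that $l_k=1$. Put $w_j=|e^*a_j|^2$ and $M(x)=\sum_jw_jl_j/(l_j-x)$. The $\mu_i(\tau)$ are the roots of $\det(C-xI)\{1+\tau M(x)\}$. For $0<a,b<\delta$, the equation $M(1-a)=M(1+b)$ is equivalent to
\begin{equation}\label{eq:sec}
\frac{w_k}{ab}=\sum_{j\ne k}\frac{w_jl_j}{(l_j-1+a)(l_j-1-b)} .
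\end{equation}

For the lower bound we may assume $\zeta<\delta/3$. An admissible pair of eigenvalues has the form $1+b$, $1-a$ with $a,b\ge0$. With $c=a+b$, its relative gap is at least $c/(2+c)$. If $c\ge2\zeta$, this is at least $\zeta(1-\zeta)$. If $c<2\zeta$, then $\tau\ne0$, and $1$ is not a root because $w_k>0$. So (\ref{eq:sec}) holds, and its right side is at most $\hat\sigma^2/(1-2\zeta/\delta)$. Hence $c^2\ge4ab\ge4\zeta^2(1-2\zeta/\delta)$, and the relative gap is at least $\zeta(1-2\zeta/\delta)/(1+\zeta)$. Both bounds are at least $\zeta(1-3\zeta/\delta)$.

For the upper bound take $a=b$. The right side of (\ref{eq:sec}) is then at least $\hat\sigma^2$, so there is a solution $a\le z$. If $M(1-a)\ne0$, take $\tau=-1/M(1-a)$. By interlacing, $1\pm a$ is an admissible pair, with relative gap $a$. If $M(1-a)=0$, the same pair is obtained in the limit $\tau\to\infty$. \qed

\subsection{Covariance of the discrete Fourier transforms}

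Constants here depend only on $\omega$ and $L$, and we may assume that $m/n$ is small. The rows of $X$ are $d_j^*$, where $d_j=(2\pi n)^{-1/2}\sum_tX(t)\exp(-\mathrm it\omega_j)$. A normalized real-linear functional of $\tilde G$ is $\re Z$, where
\[
Z=\sum_jc_j^*f(\omega)^{-1/2}d_j,\qquad\sum_j|c_j|^2=1 .
\]
Its variance is $(\E|Z|^2+\re\E Z^2)/2$, compared with $1/2$ under the standard law.

The functions $D_j(\theta)=(2\pi n)^{-1/2}\sum_t\exp\{\mathrm it(\theta-\omega_j)\}$ are orthonormal on $[-\pi,\pi]$. So $c(\theta)=\sum_j\overline{D_j(\theta)}c_j$ satisfies $\int|c|^2=1$. For $|\theta-\omega|>4\pi m/n$, the Cauchy--Schwarz inequality gives $|c(\theta)|\le K\sqrt{m/n}/|\theta-\omega|$. By the spectral representation,
\begin{align*}
\big|\E|Z|^2-1\big|&\le L\int|\theta-\omega|\,|c(\theta)|^2d\theta\le K\,\frac{m\log n}{n},\\
|\E Z^2|&\le K\int|c(\theta)|\,|c(-\theta)|\,d\theta\le2K\sup_{\theta<0}|c(\theta)|\int_0^\pi|c(\theta)|\,d\theta\le K'\,\frac{m\log n}{n}.
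\end{align*}

\subsection{Verification of Assumption \ref{ass}}

Let $\mathcal P$ consist of the processes $X(t)=\sum_{j\ge0}\Psi(j)\epsilon(t-j)$ whose innovations are independent and identically distributed, with mean zero and identity covariance. Require that $\E|\epsilon(t)|^8\le K$, that $\lambda_p\ge1/K$, and that $\|\Psi(j)\|\le\psi_j$ for a fixed summable sequence $\psi_j$.

Given a sequence in $\mathcal P$, choose a subsequence along which every $\Psi(j)$ and all fourth moments of the innovations converge. The cumulants of $X$ up to order eight are uniformly absolutely summable. Truncating the filter at lag $J$ makes the products $X(t)X(t)^T$ a $J$-dependent array with bounded fourth moments, to which the central limit theorem applies. The resulting error in $Z_n$ has variance tending to zero as $J\to\infty$, uniformly in $n$. The sample mean contributes $O_P(n^{-1/2})$ to $Z_n$.

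Finally, take Bartlett's estimator of the long-run covariance of the products, with bandwidth $b_n\to\infty$ and $b_n=o(n)$. The same cumulant bounds give it bias $o(1)$ and variance $O(b_n/n)$. Standardizing it by $C_n$ gives a suitable $\hat\Omega$.

\section*{References}
\small
\begin{description}
\item Agterberg, J. (2023) Statistical inference for linear functions of eigenvectors with small eigengaps. arXiv:2308.02480.
\item Anderson, T. W. (1963) Asymptotic theory for principal component analysis. \emph{Ann. Math. Statist.}, 34, 122--148.
\item Andrews, D. W. K. and Cheng, X. (2012) Estimation and inference with weak, semi-strong, and strong identification. \emph{Econometrica}, 80, 2153--2211.
\item Andrews, I. and Mikusheva, A. (2016) A geometric approach to nonlinear econometric models. \emph{Econometrica}, 84, 1249--1264.
\item Brillinger, D. R. (1981) \emph{Time Series: Data Analysis and Theory}. Holden-Day.
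\item Eaton, M. L. and Perlman, M. D. (1977) Reflection groups, generalized Schur functions, and the geometry of majorization. \emph{Ann. Probab.}, 5, 829--860.
\item Guggenberger, P., Kleibergen, F., Mavroeidis, S. and Chen, L. (2012) On the asymptotic sizes of subset Anderson--Rubin and Lagrange multiplier tests in linear instrumental variables regression. \emph{Econometrica}, 80, 2649--2666.
\item Horn, R. A. and Johnson, C. R. (2013) \emph{Matrix Analysis}, 2nd edn. Cambridge University Press.
\item Koltchinskii, V., L\"offler, M. and Nickl, R. (2020) Efficient estimation of linear functionals of principal components. \emph{Ann. Statist.}, 48, 464--490.
\item Li, G., Cai, C., Poor, H. V. and Chen, Y. (2025) Minimax estimation of linear functions of eigenvectors in the face of small eigen-gaps. \emph{IEEE Trans. Inform. Theory}, 71.
\item Mallows, C. L. (1961) Latent vectors of random symmetric matrices. \emph{Biometrika}, 48, 133--149.
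\item Paindaveine, D., Remy, J. and Verdebout, T. (2020) Testing for principal component directions under weak identifiability. \emph{Ann. Statist.}, 48, 324--345.
\item Sheena, Y. and Takemura, A. (2007) Inference on eigenvalues of Wishart distribution using asymptotics with respect to the dispersion of population eigenvalues. Report METR 2007-23, University of Tokyo.
\item Shimizu, K. and Wang, H. (2026) The joint density of top $k$ sample eigenvectors and principal subspace inference. arXiv:2609.07028.
\item Tyler, D. E. (1981) Asymptotic inference for eigenvectors. \emph{Ann. Statist.}, 9, 725--736.
\item Vershynin, R. (2018) \emph{High-Dimensional Probability}. Cambridge University Press.
\item Zhang, X. and Tong, H. (2022) Asymptotic theory of principal component analysis for time series data with cautionary comments. \emph{J. R. Statist. Soc.} A, 185, 543--565. arXiv:2008.01496.
\end{description}

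\end{document}
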